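# Computational Limits on Learning Strong Doeblin Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt and Liang (2015) model data by the stationary distribution of a Gibbs sampler that restarts from a tractable distribution with probability $\epsilon$. They fit the sampler and the restart together by non-convex optimization. We show that this problem is at least as hard as learning parity with noise (LPN), even on data from a fully observed, pairwise conditional model with polynomially bounded weights. We also prove an unconditional exponential lower bound for statistical queries. Provided $\epsilon$ and $1-\epsilon$ are at least inverse polynomial, both results hold at inverse-polynomial error for product restarts. If also $\epsilon\le 1/(2n^2)$, where $n$ is the number of output variables, they hold at constant error for tree-structured restarts. In contrast, on data from the model, either component can be learned in polynomial time when the other is given. With the restart given, our sample bound is nearly linear in $1/\epsilon$, and under LPN no efficient learner improves this exponent.

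## 1 Introduction

A model that is easy to sample from, and whose variables are all observed, might be expected to be easy to learn. Steinhardt and Liang (2015) introduced a rich family with both properties. Their training procedure works well in experiments, but its objective is non-convex, which they list as an unresolved issue.

In this paper, we ask how far any training procedure can go. For Gibbs samplers and well-specified data, the non-convexity can be removed if either component of the model is known. If both are unknown, we give examples that defeat every efficient algorithm, under a standard cryptographic assumption.

Specifically, consider predicting $y\in\{0,1\}^n$ from an input $x$. Given a Gibbs sampler $A$ and a tractable restart distribution $u$, both depending on $x$, the *strong Doeblin chain* follows $A$ with probability $1-\epsilon$ and otherwise draws from $u$. The model is its stationary distribution $p$, the unique solution of
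$$p=\epsilon u+(1-\epsilon)Ap. \tag{1}$$
Equivalently, $p$ is the law obtained by starting from $u$ and taking $T$ steps of $A$, where $\mathbb P[T=j]=\epsilon(1-\epsilon)^j$ for $j\ge0$.

The usual way to make a generative model hard to learn is to compute a hard function and conceal the intermediate values. Here there are no hidden coordinates to put them in. Erasing them is not enough either, because the run may stop at any step and expose them. Indeed, we prove that the model is efficiently learnable whenever $u$ or $A$ is known. A hard instance must therefore place its secret in both.

Our construction does this by cancellation. The restart writes an intermediate value into the state, and the sampler removes it at exactly the rate that leaves no trace of the value in (1). Only its parity remains visible.

Our contributions are as follows. We derive two identities for the stationary distribution (Section 3). The first yields a polynomial-time learner when the restart is known, and we give a second learner for when the sampler is known (Section 4). The other identity yields our main result, the hardness of learning both components (Section 5.1). Finally, we show under LPN that, even with the restart known, changing the law of $T$ to improve Steinhardt and Liang's approximation bound raises a sample lower bound in the same proportion (Section 5.2).

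## 2 A Family of Restarted Gibbs Samplers

Let $\phi(x,y),\psi(x,y)\in[-1,1]^d$ be efficiently computable features, and set
$$H_\theta=\theta^\top\phi,\qquad \pi_\theta(y\mid x)\propto e^{H_\theta(x,y)},\qquad u_\eta(y\mid x)\propto e^{\eta^\top\psi(x,y)},$$
where $\|\theta\|_1,\|\eta\|_1\le B$ and $B\ge1$. We call $H_\theta$ the *score*. The Gibbs sampler $A_\theta$ picks a uniformly random coordinate and flips it with probability $\sigma(g)=1/(1+e^{-g})$, where $g$ is the resulting change in score. We write $p_{\theta,u}$ for the solution of (1), and put $\kappa=(1-\epsilon)/n$. We often suppress $x$.

A learner knows $\epsilon$, $B$ and the features, and receives independent examples $(x,y)$ with $y\sim p(\cdot\mid x)$. It outputs a randomized circuit that samples from some $\hat p(\cdot\mid x)$, which need not belong to the family. It has *error* $\alpha$ if, for all large $n$ and every model in the class,
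$$\mathbb E_x\,\mathrm{TV}\big(\hat p(\cdot\mid x),p(\cdot\mid x)\big)\le\alpha$$
with probability at least $2/3$.

Our lower bounds use *quadratic models*. Here $x$ is uniform on $\{0,1\}^n$ and $B=n^6$. The features $\phi$ are all monomials of degree at most two in $x$ and at most two in $y$. A *product restart* uses only the monomials of degree at most one in $y$. A *star restart* may also couple $y_n$ to each other output coordinate. Both kinds permit exact inference.

These models are statistically easy. By coupling, $p$ is $O(1/\epsilon)$-Lipschitz in total variation as a function of its parameters in $\ell_1$. Minimum distance estimation over a net (Devroye and Lugosi, 2001) therefore needs only $O(d\log(2B/(\epsilon\alpha))/\alpha^2)$ examples, given unlimited computation.

**Simple example.** Take a chain that moves from a center state to one of several absorbing leaves, and restarts at the center. Now redirect a small share of the restarts to leaf $t$. This raises the stationary mass of that leaf and reveals $t$. Next, let leaf $t$ leak back to the center, which lowers its mass. At the right leak rate the two changes cancel. The restart and the sampler then both depend on $t$, while the stationary distribution does not.

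## 3 Theoretical Properties

This section gives two consequences of (1). Here and below we describe the idea of each proof, and give the details in the appendix.

The first consequence is a convex substitute for the likelihood. For an example $(x,y)$ and a fresh draw $y'\sim u(\cdot\mid x)$, define
$$\ell(\theta;x,y,y')=-\frac{1-\epsilon}{n}\sum_{i=1}^n\log\pi_\theta(y_i\mid y_{-i},x)+\epsilon\big(H_\theta(x,y')-H_\theta(x,y)\big). \tag{2}$$
This is a multiple of the negative log-pseudolikelihood (Besag, 1975) plus a linear term, so it is convex in $\theta$.

**Proposition 1.** *Suppose $y\sim p_{\theta^*,u}$, and let $\Delta(\theta)=\mathbb E[\ell(\theta)-\ell(\theta^*)]$. Then*
$$\Delta(\theta)=(1-\epsilon)\,\mathbb E_{x,y,i}\,\mathrm{KL}\big(\pi_{\theta^*}(\cdot\mid y_{-i},x)\,\|\,\pi_\theta(\cdot\mid y_{-i},x)\big),$$
*where $i$ is uniform. Moreover, $\mathbb E_x\mathrm{KL}(p_{\theta^*,u}\|p_{\theta,u})\le\Delta(\theta)/\epsilon$.*

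The reason is that the last state of a geometric run is distributed as the run's normalized occupation measure. In fact, $\Delta/\epsilon$ equals the divergence between the laws of the entire unobserved runs.

The second consequence formalizes the simple example. A *flip chain* picks a uniformly random coordinate and flips it with a probability depending on the state and the coordinate. A flip $a\to b$ is *forced* if it is accepted with probability $1$ and its reverse with probability $0$. To *soften* it by $r$ is to change these probabilities to $1-r$ and $r$. Let $\delta_a$ denote the point mass at $a$.

**Proposition 2.** *Let $\mu$ solve (1) for a flip chain $A$ and a restart $u$. Let $a_0\to\cdots\to a_k$ be a path of forced flips through distinct states. Suppose $0<\rho\le u(a_0)$ and*
$$r_j:=\frac{\epsilon\rho}{\kappa\,(\mu(a_{j-1})+\mu(a_j))}\le1\qquad(1\le j\le k). \tag{3}$$
*If each flip $a_{j-1}\to a_j$ is softened by $r_j$, and $u$ is replaced by $u+\rho(\delta_{a_k}-\delta_{a_0})$, then $\mu$ still solves (1).*

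Each softened flip carries $\epsilon\rho$ less net flow, and these changes telescope along the path.

## 4 Learning One Component

We now learn each component given the other. The input distribution and the features are arbitrary, and we make no assumption on the mixing time of $A_\theta$.

**Theorem 1.** *Let $0<\zeta\le1$, and suppose the examples come from a model $p$ as in Section 2. In each case below, an algorithm running in time $\mathrm{poly}(n,d,B,1/\epsilon,1/\zeta)$ returns a model $\hat p$ with $\mathbb E_x\mathrm{KL}(p\|\hat p)\le\zeta$, with probability at least $2/3$.*

*(a) The algorithm can sample from the true restart, and receives*
$$O\!\left(\frac{B^2(B+n)\,d}{\epsilon\,\zeta^2}\log\frac{2B}{\epsilon\zeta}\right)\ \text{examples.}$$

*(b) The algorithm knows the true Gibbs sampler, can sample from every $u_\eta$, and receives $O(B^2d/(\epsilon^2\zeta^2))$ examples.*

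By Pinsker's inequality, the error in total variation is at most $\sqrt{\zeta/2}$.

For (a), we minimize the empirical average of (2). This requires no simulation of the chain. A direct uniform convergence bound would cost $1/\epsilon^2$ examples. We save a factor of $1/\epsilon$ by showing that the excess loss has small variance near the optimum. For (b), we solve (1) for $u$ and obtain unbiased estimates of its moments.

## 5 Lower Bounds

For $S\subseteq[n]$, let $\chi_S(x)=\sum_{j\in S}x_j \bmod 2$.

**Assumption (LPN).** Consider independent pairs $(x,z)$, where $x$ is uniform on $\{0,1\}^n$ and $z$ is $\chi_S(x)$ flipped with probability $1/4$. No polynomial-time algorithm recovers $S$ from such pairs with probability at least $1/3$, for all $S$ and all large $n$.

See Blum, Kalai and Wasserman (2003) for background. We call $\epsilon=\epsilon(n)$ *admissible* if it is rational, computable in time $\mathrm{poly}(n)$, and satisfies $\min(\epsilon,1-\epsilon)\ge1/\mathrm{poly}(n)$.

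### 5.1 Learning both components

A *statistical query* (Kearns, 1998) submits a function $f(x,y)\in[-1,1]$ and receives its population mean up to a given additive tolerance.

**Theorem 2.** *Let $\epsilon$ be admissible. Under LPN, there is no polynomial-time learner for quadratic models in either of these settings:*

*(a) product restarts and error $\epsilon(1-\epsilon)^2/(160n^2)$;*

*(b) star restarts and error $1/240$, provided $\epsilon\le1/(2n^2)$.*

*Unconditionally, no algorithm attains the stated error in either setting using at most $2^{n/4}$ statistical queries of tolerance $2^{-n/4}$.*

Part (a) includes $\epsilon=0.99$, where the chain mixes in constant time and 99% of examples come directly from the product distribution. The unconditional statement allows unlimited computation between queries. It therefore holds even if exact likelihoods and gradients of all candidate models are free.

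The idea is to give each odd number $2t-1$ its own leaf. The quadratic polynomial
$$D_t(x)=\Big(\sum_{j\in S}x_j-(2t-1)\Big)^2 \tag{4}$$
vanishes for exactly one $t$ when $\chi_S(x)=1$, and for none otherwise. The restart sends some mass to that leaf, and the sampler softens a path leading to it. By Proposition 2, the output is the same as if this mass had been sent to the start of the path. All the paths start at the same state. Thus the output reveals whether some $D_t$ vanishes, but not which one.

### 5.2 The sample cost of a better approximation

For reversible $A$ with stationary distribution $\pi$ and second largest eigenvalue modulus $\lambda$, Steinhardt and Liang prove
$$d_\pi(p)\le\frac{\epsilon}{1-\lambda}\,d_\pi(u),\qquad d_\pi(q):=\sqrt{\chi^2(q\|\pi)}.$$
Their argument applies to any run length $T$ that is independent of the input and the trajectory. For the model $\mathbb E[A^T]u$, it gives the factor $\mathbb E[\lambda^T]$. This factor is exponentially small in the length of a fixed run, but only inversely proportional to the mean length of a geometric run. It is natural to try to improve the family by changing the law of $T$.

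Our last result prices this improvement. Let $b=\mathbb E[(1-\frac1{2n})^T]$ be the factor at spectral gap $1/(2n)$.

**Theorem 3.** *Suppose $\mathbb E[T]\le\mathrm{poly}(n)$ and $b\to0$. There is a fixed, known product restart $u$ with the following property. Under LPN, every polynomial-time learner with error $1/240$ for the quadratic models $\mathbb E[A_\theta^T]u$ uses more than $1/(50b)$ examples for infinitely many $n$.*

For geometric runs, $b\le2n\epsilon$. So for admissible $\epsilon=o(1/n)$, efficient learners need more than $1/(100n\epsilon)$ examples. Taking $\epsilon=n^{-c}$ with $c$ large rules out every bound $n^C\epsilon^{-a}$ with fixed $C$ and $a<1$. The exponent of $1/\epsilon$ in Theorem 1(a) is therefore optimal under LPN, although inefficient learners need only logarithmic dependence. For a fixed run of length $n^2$, we have $b\le e^{-n/2}$, and under LPN there is no efficient learner at all.

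The proof lets the sampler compute a noisy parity and erase its work in three flips. Only the $O(b)$ fraction of runs that stop early can expose that work.

## 6 Discussion

For restarted Gibbs samplers and well-specified data, we have located the computational difficulty of learning in the joint estimation of the two components. We have also found a benefit of geometric restarts beyond fast mixing. The short runs that weaken the approximation bound supply the information that an efficient learner needs.

The results have limits. The lower bounds concern worst-case conditional models with polynomially large weights, and do not explain performance on any particular dataset. We do not know whether Theorem 2(a) holds at constant error. Theorem 1 requires well-specified data, and this cannot simply be dropped. When $\epsilon=o(1/n)$ is admissible, the limiting laws in the proof of Theorem 3 lie within $O(n\epsilon)$ of models with a known restart, yet are LPN-hard to learn by Lemma 1.

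**Related work.** The closest precedent for Proposition 1 is steady-state inversion. Kumar et al. (2015) recover the scores of an explicitly given chain from its stationary distribution. Maystre and Grossglauser (2017) show that node traffic is a sufficient statistic for those scores, with a concave log-likelihood. The loss (2) applies their principle to an exponentially large state space with restarts. It is also related to the link between pseudolikelihood and contrastive divergence (Hyvärinen, 2006).

Our variance bound uses the idea that a nearly stationary distribution has nearly correct local conditionals (Liu et al., 2024; Jayakumar et al., 2024). The latter paper recovers Ising parameters up to a bias, from a number of samples exponential in the interaction strength. Theorem 1 instead learns the restarted distribution, with polynomial dependence on the weights. Domke (2015) gives efficient maximum likelihood learning when the base chain itself is constrained to mix quickly.

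Noisy parity has been used against distribution learning since Kearns et al. (1994). Expressing parity through tests on Hamming weight is classical, and our statistical query argument follows Kearns (1998) and Blum et al. (1994). The hardness results of Bresler, Koehler and Moitra (2019) and Moitra, Mossel and Sandon (2021) for Markov random fields use hidden variables. Risteski and Vuong (2026) treat Ising models that remain hard to sample even when their parameters are given. Our instances are efficiently samplable, have no hidden coordinates, and expose each step of a typical run with inverse-polynomial probability. To our knowledge, Theorems 2 and 3 are the first lower bounds for learning the distributions in this family.

## Appendix A: Proofs

**Proof of Proposition 1.** Fix $x$ and write $p=p_{\theta^*,u}$. Draw $y\sim p$ and a uniform coordinate $i$, and obtain $y^+$ by resampling that coordinate under $\theta^*$. By (1),
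$$\epsilon\,\mathbb E[H_\theta(y')-H_\theta(y)]=-(1-\epsilon)\,\mathbb E[H_\theta(y^+)-H_\theta(y)].$$
Since $y^+$ and $y$ agree off $i$,
$$H_\theta(y^+)-H_\theta(y)=\log\pi_\theta(y_i^+\mid y_{-i})-\log\pi_\theta(y_i\mid y_{-i}).$$
Substituting into (2) gives $\mathbb E\,\ell(\theta)=-(1-\epsilon)\,\mathbb E\log\pi_\theta(y_i^+\mid y_{-i})$. Subtracting the value at $\theta^*$ and averaging over $x$ proves the identity.

Let $k(y)$ be the average over $i$ of the conditional divergences in the statement. Compare the laws, under $\theta^*$ and $\theta$, of the complete run: its length, chosen coordinates and visited states. By the chain rule, their divergence is
$$\sum_{j\ge0}(1-\epsilon)^{j+1}\,\mathbb E_{y\sim A_{\theta^*}^ju}\,k(y)=\frac{1-\epsilon}{\epsilon}\,\mathbb E_{y\sim p}\,k(y).$$
Passing to the last state cannot increase the divergence. Averaging over $x$ finishes the proof. ∎

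**Proof of Proposition 2.** Softening $a_{j-1}\to a_j$ changes $(1-\epsilon)A\mu$ by
$$\kappa r_j\big(\mu(a_{j-1})+\mu(a_j)\big)(\delta_{a_{j-1}}-\delta_{a_j})=\epsilon\rho\,(\delta_{a_{j-1}}-\delta_{a_j}).$$
These changes sum to $\epsilon\rho(\delta_{a_0}-\delta_{a_k})$, which cancels the change in $\epsilon u$. ∎

### A reduction from parity

A family $(p_S)_{S\subseteq[n]}$ *encodes parity with signal $\gamma$ and slack $\xi$* if there are distributions $q_0,q_1$ and an event $E$, all independent of $S$ and $x$, such that:

1. $\mathrm{TV}(p_S(\cdot\mid x),q_{\chi_S(x)})\le\xi$ for all $S$ and $x$;
2. $\nu_0=(3q_0-q_1)/2$ and $\nu_1=(3q_1-q_0)/2$ are nonnegative;
3. $q_1(E)-q_0(E)=\gamma$.

We also require that $q_0,q_1$ be rational tables computable in time $\mathrm{poly}(n)$, and that membership in $E$ be efficiently testable. This will be clear in each construction.

**Lemma 1.** *Suppose $(p_S)$ encodes parity with $\gamma\ge1/\mathrm{poly}(n)$ and $\xi\le\gamma/40$.*

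*(i) Under LPN, no polynomial-time learner has error $\gamma/40$ on this family while using $m$ examples with $m\xi\le1/6$ for all large $n$.*

*(ii) If $\xi\le2^{-n/4}/4$, no algorithm has error $\gamma/40$ using at most $2^{n/4}$ statistical queries of tolerance $2^{-n/4}$.*

*Proof.* (i) Turn each LPN pair $(x,z)$ into $(x,y)$ with $y\sim\nu_z$. Since $\frac34\nu_c+\frac14\nu_{1-c}=q_c$, the conditional law of $y$ is $q_{\chi_S(x)}$. The resulting sample is within $m\xi$ in total variation of a sample from $p_S$. So with probability at least $1/2$, the learner returns $\hat p$ with
$$\mathbb E_x\mathrm{TV}\big(\hat p(\cdot\mid x),q_{\chi_S(x)}\big)\le\gamma/20.$$
Condition on such a $\hat p$. By Markov's inequality, the distance is at most $\gamma/4$ for at least $4/5$ of all inputs.

Using $O(1/\gamma^2)$ draws, estimate $\hat p(E\mid x)$ to within $\gamma/8$ with probability $0.99$. Let $h(x)=1$ if the estimate exceeds $(q_0(E)+q_1(E))/2$, and $h(x)=0$ otherwise. For uniform $x$, we have $h(x)=\chi_S(x)$ with probability at least $0.79$. Hence $h(x)\oplus h(x\oplus e_j)$ indicates whether $j\in S$ with probability at least $0.58$. A majority of $O(\log n)$ independent trials for each $j$ recovers $S$ with probability $0.9$. The overall success probability exceeds $1/3$, contradicting LPN.

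(ii) For a query $f$, let $\bar f$ be its mean when $y\sim(q_0+q_1)/2$ independently of $x$. Put
$$F(x)=\tfrac12\big(\mathbb E_{q_0}f(x,\cdot)-\mathbb E_{q_1}f(x,\cdot)\big)\in[-1,1].$$
The mean of $f$ under $p_S$ is within $2\xi$ of $\bar f+\mathbb E_x[F(x)(-1)^{\chi_S(x)}]$. By Parseval's identity, the last term exceeds $2^{-n/4}/2$ in absolute value for at most $4\cdot2^{n/2}$ sets $S$. For all other sets, $\bar f$ is a valid answer.

Let the oracle answer $\bar f$ whenever this is valid, and fix the algorithm's randomness. For all but $4\cdot2^{3n/4}$ sets $S$, the transcript and output are the same. Distinct parities disagree on half the inputs, so distinct $p_S$ are at average distance at least $\gamma/2-2\xi>\gamma/20$. The common output is therefore accurate for at most one $S$. For uniformly random $S$, the success probability is at most $(4\cdot2^{3n/4}+1)/2^n\to0$. ∎

### Conventions for the constructions

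Throughout, $n$ is large and $M=n^4$. The output consists of leaf coordinates $y_1,\dots,y_K$ followed by control coordinates. The controls are $w$ when $K=n-1$, and $v,w$ when $K=n-2$. We write a state as (leaves; controls).

The polynomials $D_1,\dots,D_K$ in (4) take integer values in $[0,4n^2]$, and each has coefficient $\ell_1$ norm at most $9n^2$. Call $x$ *odd* if $\chi_S(x)=1$, and *even* otherwise. For odd $x$, exactly one index $t^*$ has $D_{t^*}(x)=0$. In all other cases $D_t(x)\ge1$.

Every score below has degree at most two in $x$ and at most two in the output. Each has coefficient norm at most $M\binom K2+O(n^5)\le n^6$, so it defines a quadratic model.

We analyze a *rounded* chain, which always accepts flips that raise the score by at least $n$ and always rejects flips that lower it by at least $n$. Rounding changes each transition by at most $e^{-n}$ in total variation. We also replace each restart by a rounded version within $ne^{-n}$ of it. By coupling the two runs, these replacements change the output law by at most
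$$\xi_0=(n+\mathbb E[T])\,e^{-n}. \tag{5}$$

### Proof of Theorem 2(a)

Let $K=n-1$ and $\rho=\kappa^2/4$. For constants $0\le g_1,g_2=O(\log n)$ chosen below, take
$$H=nw+\sum_{t}y_t\big[nD_t+g_1+(1-w)(n+nD_t+g_2)\big]-M\sum_{t<t'}y_ty_{t'}.$$
The restart has independent coordinates, with
$$u(w=1)=\sigma(-n),\qquad u(y_t=1)=\sigma\Big(\log\frac{\rho}{1-\rho}-nD_t\Big).$$
The relevant states are:

| State | Score |
|---|---|
| $O=(0;0)$ | $0$ |
| $C=(0;1)$ | $n$ |
| $N_t=(e_t;1)$ | $n+nD_t+g_1$ |
| $L_t=(e_t;0)$ | $n+2nD_t+g_1+g_2$ |

Turning on a second leaf lowers the score by $M-O(n^3)\ge n$, so the rounded chain stays in these states. The rounded restart is $\delta_O$ for even $x$, and $(1-\rho)\delta_O+\rho\delta_{L_{t^*}}$ for odd $x$.

*Even inputs.* The rounded chain is the same for every even $x$. Call it $A_0$. Its only moves are the forced flips
$$O\to C,\qquad O\to L_t,\qquad C\to N_t,\qquad N_t\to L_t.$$
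Let $\mu_\lambda$ solve (1) for $A_0$ and the restart $(1-\lambda)\delta_O+\lambda\delta_C$. This defines $\mu_\lambda$ for every real $\lambda$, as an affine function with total mass one. The balance equations give
$$\mu_\lambda(O)=\epsilon(1-\lambda),\qquad \mu_\lambda(C)=\frac{\epsilon\lambda+\kappa\mu_\lambda(O)}{1-\kappa},$$
$$\mu_\lambda(N_t)=\frac{\kappa\mu_\lambda(C)}{\epsilon+\kappa},\qquad \mu_\lambda(L_t)=\frac{\kappa\big(\mu_\lambda(O)+\mu_\lambda(N_t)\big)}{\epsilon}. \tag{6}$$
On even inputs the rounded model is $\mu_0$.

*Odd inputs.* Define
$$r_1=\frac{\epsilon\rho}{\kappa(\mu_\rho(C)+\mu_\rho(N_t))},\qquad r_2=\frac{\epsilon\rho}{\kappa(\mu_\rho(N_t)+\mu_\rho(L_t))}.$$
These numbers do not depend on $t$, $x$ or $S$. From (6),
$$\mu_\rho(O)\ge\epsilon/2,\qquad \mu_\rho(C)\ge\kappa\epsilon/2,\qquad \mu_\rho(L_t)\ge\kappa/2.$$
Hence $\epsilon\kappa/4\le r_j\le2\rho/\kappa^2=1/2$. Set $g_j=\log((1-r_j)/r_j)$, which is nonnegative and is $O(\log n)$ by admissibility.

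For odd $x$, the rounded chain is now exactly $A_0$ with the path $C\to N_{t^*}\to L_{t^*}$ softened by $r_1$ and $r_2$. Its restart is obtained from $(1-\rho)\delta_O+\rho\delta_C$ by moving mass $\rho$ from $C$ to $L_{t^*}$. By Proposition 2, the rounded model is $\mu_\rho$, whatever the value of $t^*$.

*The encoding.* Take $q_0=\mu_0$ and $q_1=\mu_\rho$, so that $\nu_0=\mu_{-\rho/2}$ and $\nu_1=\mu_{3\rho/2}$. The latter is nonnegative because $3\rho/2\le1$. At $\lambda=-\rho/2$, the numerator of $\mu_\lambda(C)$ is at least $\epsilon(\kappa-\rho/2)>0$, so every entry of (6) is positive.

The event $E=\{y\ne O\}$ has signal $\gamma=\epsilon\rho=\epsilon(1-\epsilon)^2/(4n^2)$. The slack is $\xi_0=\mathrm{poly}(n)e^{-n}$. Both parts of Lemma 1 apply, the first for every polynomial $m$. ∎

### Proof of Theorem 2(b)

Let $K=n-2$, and name the states $O=(0;00)$, $C=(0;11)$ and $L_t=(e_t;11)$. Take the restart
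$$u\propto\exp\Big(-n(v-w)^2-n\sum_ty_t(D_t+1-w)\Big),$$
which is a star centered at $w$. The states $O$ and $C$ have weight one, as does $L_{t^*}$ for odd $x$. Summing separately over $w=0$ and $w=1$ bounds the total weight by $(2+\chi_S(x))(1+e^{-n})^n$. So $u$ is within $ne^{-n}$ of the uniform distribution on these two or three states, which we take as the rounded restart.

For a constant $0\le g=O(\log n)$ chosen below, take
$$H=-n(v-w)^2+\sum_ty_t\big[nD_t+g-M(1-w)\big]-M\sum_{t<t'}y_ty_{t'}.$$
From the named states, every flip other than $C\leftrightarrow L_t$ lowers the score by at least $n$. Also $H(L_t)-H(C)=nD_t+g$.

For even $x$, the rounded chain $A_0$ therefore has only the forced flips $C\to L_t$. With restart $(1-\lambda)\delta_O+\lambda\delta_C$, the solution of (1) is
$$\mu_\lambda(O)=1-\lambda,\qquad\mu_\lambda(C)=\frac{\lambda\epsilon}{\epsilon+K\kappa},\qquad\mu_\lambda(L_t)=\frac{\lambda\kappa}{\epsilon+K\kappa}.$$
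On even inputs the rounded model is $\mu_{1/2}$.

For odd $x$, we apply Proposition 2 to $\mu_{2/3}$ and the flip $C\to L_{t^*}$, with $\rho=1/3$. Formula (3) gives
$$r=\frac{\epsilon(\epsilon+K\kappa)}{2\kappa(\epsilon+\kappa)},\qquad \frac\epsilon2\le r\le\frac{\epsilon}{2\kappa^2}\le\frac12,$$
where the last inequality uses $\epsilon\le1/(2n^2)$. Set $g=\log((1-r)/r)$. The softened chain and shifted restart are then exactly the rounded ones, so the rounded model is $\mu_{2/3}$.

Take $q_0=\mu_{1/2}$ and $q_1=\mu_{2/3}$. Then $\nu_0=\mu_{5/12}$ and $\nu_1=\mu_{3/4}$ are nonnegative. The event $\{w=1\}$ has signal $1/6$, and the slack is $\xi_0$. Lemma 1 finishes the proof. ∎

### Proof of Theorem 3

Let $K=n-2$. The restart sets each coordinate to $1$ independently with probability $\sigma(-n)$, and we round it to the point mass at $(0;00)$. Take
$$H=n\Big[v+3w-5vw+\sum_ty_t(1-2v-2w-2D_t)\Big].$$
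The rounded chain never turns on a leaf with $D_t\ge1$. On the remaining states, $H/n$ takes these values:

| | $vw=00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| no leaf on | $0$ | $1$ | $3$ | $-1$ |
| leaf $t^*$ on (odd $x$ only) | $1$ | $0$ | $2$ | $-4$ |

The states $(0;10)$ and $(0;01)$ are absorbing. For even $x$, the first accepted flip reaches each with probability $1/2$. For odd $x$, there is a third, equally likely first flip, after which the chain must follow
$$(e_{t^*};00)\to(e_{t^*};01)\to(0;01).$$
Let $q_0,q_1$ be the laws of the absorbing state on even and odd inputs. They give $(0;01)$ probabilities $1/2$ and $2/3$. As above, $\nu_0,\nu_1$ are nonnegative and the signal is $1/6$.

The absorption time $\tau$ is stochastically dominated by a sum of three independent geometric variables on $\{1,2,\dots\}$, each with success probability $1/n$. Put $z=1-1/(2n)$. Each such variable $W$ satisfies
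$$\mathbb E[z^{-W}]=\frac{1/n}{z-(1-1/n)}=2.$$
Markov's inequality gives $\mathbb P[\tau>j]\le8z^j$. Since $T$ is independent of the trajectory, $\mathbb P[\tau>T]\le8b$.

The family thus encodes parity with slack $\xi=8b+\xi_0$, which is at most $1/240$ for large $n$. Suppose a polynomial-time learner with error $1/240$ used $m\le1/(50b)$ examples for all large $n$. Then $m\xi\le8/50+o(1)\le1/6$ for large $n$, contradicting Lemma 1(i). ∎

## Appendix B: Correctness of the Learning Algorithms

We use the standard guarantee for projected stochastic gradient descent (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Suppose a convex function is minimized over a closed convex set that contains $0$ and lies in the Euclidean ball of radius $B$. Given unbiased gradients of norm at most $G$, the average of $N$ iterates has expected suboptimality at most $BG/\sqrt N$.

We also need a variance bound. Let $\Lambda=B^2(B+n)$.

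**Lemma 2.** *In the setting of Proposition 1, the excess loss $Z=\ell(\theta)-\ell(\theta^*)$ satisfies $|Z|\le4B$ and*
$$\mathbb E[Z^2]\le12B\,\Delta(\theta)+80\,\epsilon\Lambda.$$

*Proof.* It suffices to work with a fixed $x$ and then average. Write $\pi=\pi_{\theta^*}$ and $p=p_{\theta^*,u}$, and put
$$R(i,y)=\log\frac{\pi(y_i\mid y_{-i})}{\pi_\theta(y_i\mid y_{-i})}.$$
We have $|H_\theta-H_{\theta^*}|\le2B$, and $\log\sigma$ is 1-Lipschitz. Hence $|R|\le4B$ and $|Z|\le4B$.

With $y^+$ as in the proof of Proposition 1, let $P$ and $Q$ be the laws of $(i,y)$ and $(i,y^+)$. Jensen's inequality gives
$$\mathbb E[Z^2]\le(1-\epsilon)\,\mathbb E_P[R^2]+16B^2\epsilon. \tag{7}$$

We first bound the second moment under $Q$. For $|a|\le4B$,
$$a^2\le(2+4B)(e^{-a}-1+a).$$
For $a\le0$ this follows from $e^{-a}-1+a\ge a^2/2$. For $a\ge0$ it follows from $e^{-a}\ge(2-a)/(2+a)$. Since $\mathbb E_Q[e^{-R}]=1$ and $(1-\epsilon)\mathbb E_Q[R]=\Delta$, we obtain
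$$(1-\epsilon)\,\mathbb E_Q[R^2]\le6B\Delta.$$

Next we compare $P$ with $Q$. Let $A_i$ resample coordinate $i$ under $\pi$. The chain rule gives
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(p\|\pi)-\frac1n\sum_i\mathrm{KL}(A_ip\|\pi).$$
By (1) and convexity of the divergence,
$$\mathrm{KL}(p\|\pi)\le\epsilon\,\mathrm{KL}(u\|\pi)+\frac{1-\epsilon}{n}\sum_i\mathrm{KL}(A_ip\|\pi).$$
Because $\pi\ge2^{-n}e^{-2B}$ pointwise, these two displays imply $(1-\epsilon)\mathrm{KL}(P\|Q)\le\epsilon(2B+n)$.

Finally, $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. Therefore
$$(1-\epsilon)\,\mathbb E_P[R^2]\le12B\Delta+32B^2\epsilon(2B+n).$$
Substituting into (7) proves the lemma. ∎

**Proof of Theorem 1(a).** Let $\hat\Delta(\theta)$ be the average of $Z$ over $m$ examples, each with its own draw $y'$. Every coordinate of $\nabla\ell$ is at most $2$ in absolute value. So $\Delta$ and $\hat\Delta$ are 2-Lipschitz in $\ell_1$.

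Projected gradient descent minimizes the empirical loss over the $\ell_1$ ball to within $\epsilon\zeta/8$ in $O(dB^2/(\epsilon\zeta)^2)$ iterations. Since $\hat\Delta(\theta^*)=0$, its output satisfies $\hat\Delta(\hat\theta)\le\epsilon\zeta/8$.

For fixed $\theta$, Bernstein's inequality and Lemma 2 give, with probability at least $1-e^{-\Gamma}$,
$$\Delta-\hat\Delta\le\sqrt{\frac{2\,\mathbb E[Z^2]\,\Gamma}{m}}+\frac{6B\Gamma}{m}\le\frac\Delta2+\frac{18B\Gamma}{m}+13\sqrt{\frac{\epsilon\Lambda\Gamma}{m}}.$$
The parameter ball has an $\ell_1$ net of radius $\epsilon\zeta/24$ and size at most $(72B/(\epsilon\zeta))^d$. Take $\Gamma=d\log(72B/(\epsilon\zeta))+\log3$. A union bound over the net and the Lipschitz property show that, with probability at least $2/3$,
$$\Delta(\hat\theta)\le2\hat\Delta(\hat\theta)+\frac{\epsilon\zeta}4+\frac{36B\Gamma}{m}+26\sqrt{\frac{\epsilon\Lambda\Gamma}{m}}.$$
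If $m$ is a sufficiently large constant multiple of $\Lambda\Gamma/(\epsilon\zeta^2)$, the right side is at most $\epsilon\zeta$. Proposition 1 finishes the proof. ∎

**Proof of Theorem 1(b).** Let $u^*$ be the true restart. The function $F(\eta)=\mathbb E_x\mathrm{KL}(u^*\|u_\eta)$ is convex and has minimum zero on the parameter ball.

Given a fresh example $(x,y)$, draw $y^+$ by one step of the known sampler from $y$, and draw $y''\sim u_\eta(\cdot\mid x)$. By (1), $u^*=(p-(1-\epsilon)Ap)/\epsilon$. Hence
$$\psi(x,y'')-\frac{\psi(x,y)-(1-\epsilon)\psi(x,y^+)}{\epsilon}$$
is an unbiased estimate of $\nabla F(\eta)$, with Euclidean norm at most $3\sqrt d/\epsilon$.

After $m$ steps, projected stochastic gradient descent gives $\mathbb E[F(\hat\eta)]\le3B\sqrt d/(\epsilon\sqrt m)$. For $m\ge81B^2d/(\epsilon\zeta)^2$, Markov's inequality gives $F(\hat\eta)\le\zeta$ with probability at least $2/3$. The true and learned models arise by applying the same kernel $\mathbb E[A^T]$ to $u^*$ and $u_{\hat\eta}$. Their average divergence is therefore at most $F(\hat\eta)$. ∎
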